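# The Minimax Regret of Top-K Bandits under Any Partial Ranking, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that displays $K$ of $n$ items often knows some comparisons between the items in advance. We determine what this knowledge is worth when the comparisons form an arbitrary partial order that the mean rewards obey. Rewards are stochastic and lie in $[0,1]$, and the reward of each displayed item is observed.

Let $\Gamma$ be the largest value of $mk$ such that the order contains a categorized bandit in which $m$ mutually incomparable categories compete for $k$ slots. For independent rewards and every horizon $T\ge\Gamma$, the minimax regret is $\sqrt{\Gamma T}$, up to a factor polylogarithmic in $nT$. When rewards within a round may be arbitrarily dependent, the same holds with $(m+k)k$ in place of $mk$. Both rates are attained by an efficient algorithm that takes the relevant parameter as input and never displays an item without all the items ranked above it.

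## 1 INTRODUCTION

The last stage of a recommendation pipeline rarely starts from ignorance. Earlier stages supply comparisons between items, and user feedback is needed only to settle the rest. Chowdhury et al. [2023] formalized this as a *combinatorial categorized bandit*. The items are split into disjoint categories, an expert ranks each category, and the learner assembles a list of $K$ items.

Disjoint lists are only one form of prior knowledge. Experts may rank overlapping sets of items. One product may dominate another in both price and quality. A topic may be known to be at least as popular as each of its subtopics. In each case the comparisons form a partial order. This raises the question: *for a given set of comparisons, how much regret is unavoidable?*

We answer it for every finite partial order, up to logarithmic factors. Our contributions are as follows.

- **A characterization.** Theorems 1 and 2 show that a partial order is as hard as the hardest categorized bandit inside it, and at most a polylogarithmic factor harder. They cover independent and dependent stochastic rewards, for all horizons at least as large as the respective complexity parameter.
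- **An algorithm.** Given this parameter, a local search attains the rate using only actions that respect the order. The lower bound also holds for learners without that restriction.
- **New rates.** Suppose the items form a grid of side at least $K$, ordered by a fixed number $r\ge2$ of criteria. With independent rewards the rate is $K^{1-1/r}\sqrt T$, whereas standard semi-bandit bounds give $K\sqrt T$.

**Related work.** The closest work is Chowdhury et al. [2023]. For disjoint ranked lists, they prove gap-dependent bounds on regret and on the probability of misidentifying the top $K$ items. Without an order, regret $\tilde O(\sqrt{nKT})$ is achievable [Audibert et al., 2014, Kveton et al., 2015]. Combes et al. [2015] and Degenne and Perchet [2016] study the role of independence in semi-bandits. Particular order constraints have been studied for single plays [Jedor et al., 2019, Cheshire et al., 2020].

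General theories of structured bandits give variational bounds. These are either asymptotic for a fixed instance [Combes et al., 2017] or leave a gap that depends on the complexity of the model class [Foster et al., 2021]. We know of no earlier characterization of minimax regret for general partial orders.

Our proofs borrow several ideas. Lemma A.3 is a variant of Lemma 7 of Fox and Pham [2024], who find mutually incomparable sets by collecting the items below exactly one of several chosen sets. We additionally need the sets to fit the budget $K$. The routine DROP combines greedy encoding in the style of Kleitman and Winston [1982] with chaining and cutting planes. The routine FILL combines importance weighting [Auer et al., 2002] with a smooth form of capped weights [Warmuth and Kuzmin, 2008]. The exponent $1-1/r$ also arises in isotonic regression on grids [Han et al., 2019].

## 2 PROBLEM SETTING

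Let $(P,\succeq)$ be a known partial order on $n$ items, and let $1\le K<n$. Write $\uparrow a=\{b:b\succeq a\}$ and $\downarrow a=\{b:b\preceq a\}$. For a set $A$, let $\downarrow A=\bigcup_{a\in A}\downarrow a$ and $x(A)=\sum_{a\in A}x_a$.

A set is *upper* if it contains $\uparrow a$ whenever it contains $a$. An *allocation* is an upper set of size $K$. Between two nested upper sets there are upper sets of every intermediate size, obtained by adding one maximal missing item at a time. We use this fact freely.

The reward vectors $X_1,X_2,\ldots\in[0,1]^P$ are i.i.d. Their unknown mean $\mu$ satisfies $\mu_a\ge\mu_b$ whenever $a\succeq b$. In the *independent model*, the coordinates of $X_t$ are independent. In the *dependent model*, their joint law is arbitrary.

In round $t$, the learner picks a set $S_t$ of $K$ items and observes $X_{t,a}$ for each $a\in S_t$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{S_t},\qquad \Delta_S=\max_{|S'|=K}\mu(S')-\mu(S).$$
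The maximum is always attained by an allocation.

**Definition 1.** An *embedded categorized bandit* with $m$ categories and $k$ slots consists of an upper set $H$, called the *core*, and disjoint sets $A_1,\dots,A_m\subseteq P\setminus H$ of a common size $s\ge1$, such that:

1. each $H\cup A_i$ is upper;
2. $k=K-|H|=qs$ for an integer $q$ with $1\le q\le m/2$.

Taking maxima over all embedded categorized bandits, define
$$\Gamma=\max\, mk,\qquad \Gamma^+=\max\,(m+k)k.$$

Items in different categories are incomparable, and the core together with any $q$ categories is an allocation. If no embedded categorized bandit exists, we set both parameters to zero. The allocation is then unique (Observation A.1), and playing it has no regret.

## 3 REGRET MINIMIZATION

### 3.1 ALGORITHM

The algorithm receives $T$ and a number $V$ with $2\le V\le T$. We require $V\ge\Gamma$ in the independent model and $V\ge\Gamma^+$ in the dependent model. For a sufficiently large absolute constant $C_0$ and a sufficiently small one $c_0>0$, set
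$$L=\log_2(4nT),\qquad \kappa=100L\sqrt V,\qquad \beta=C_0L^4\sqrt{VT},\qquad \gamma=c_0L^{-4}.$$

The algorithm keeps a current allocation $G$ and tries to replace its worst items.

A *duel* of an allocation $S$ plays $S$ and then $G$. If the reward vectors in these two rounds are $X$ and $X'$, its score is $X(S\setminus G)-X'(G\setminus S)$. A *series* consists of at most $\tau$ duels, and it halts as soon as its total score falls below $-2\beta$.

> **Algorithm 1.** Start from any allocation $G$. In phase $p=0,1,\dots$, set $\tau=\lceil(1+\gamma/2)^p\rceil$ and do the following.
>
> 1. Draw $k$ uniformly from the powers of two in $[1,\min(K,n-K)]$. Independently, draw $\zeta$ uniformly from the grid $\{T^{-1}(1+\frac1{8L})^u:u=0,1,\dots\}\cap[0,n]$.
> 2. Run DROP to obtain a set $B\subseteq G$ of $k$ items and a number $v\ge0$.
> 3. Run FILL with target $\theta=\min\{1,(v+\zeta)/k\}$. Let $S$ be the allocation tried in a uniformly random one of its duels, or $G$ if there were none.
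> 4. Run a series of duels of $S$.
> 5. Play $G$ until the phase has lasted $5\tau$ rounds. If step 4 completed $\tau$ duels with positive total score, replace $G$ by $S$.

**The routine DROP.** Call $F\subseteq G$ a *tail* if $G\setminus F$ is upper. To *push down* a subset of $G$, repeatedly exchange one of its items for a strictly lower item of $G$ outside it, until it is a tail.

DROP plays $G$ for $\tau$ rounds and computes the empirical means $\hat\mu$. In the dependent model, it takes the $k$ items with smallest $\hat\mu$, lets $v$ be their empirical sum, and pushes them down to get $B$.

In the independent model that choice would overfit, so DROP restricts its search. For nonempty $Q\subseteq G$, let
$$d(Q)=\max_{c\in Q}|Q\cap\downarrow c|.$$
The *remainders* of a tail $F$ are the nonempty sets in the sequence $Q_0=F$, $Q_{i+1}=Q_i\setminus\downarrow c_i$, where $c_i\in Q_i$ attains $d(Q_i)$ and ties are broken by a fixed rule. Let
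$$\mathcal Y_v=\{y\in[0,1]^G:\ y(G)=k,\ \ \hat\mu\cdot y\le v,\ \ y_a\le y_b\text{ whenever }a\succeq b\}.$$
The level sets $\{y\ge u\}$, $u>0$, of such a vector are tails. Call $y$ *certified* if $y(Q)\le2\kappa\sqrt{d(Q)}$ for every remainder $Q$ of every level set. There are at most $n^2$ such conditions.

For each $v\in\{0,1/T,\dots,k\}$ with $\mathcal Y_v\neq\emptyset$, start at any point of $\mathcal Y_v$ and make up to $n^2$ corrections. A correction takes a violated condition $Q$ and replaces $y$ by the Euclidean projection of $y-\mathbf 1_Q/n$ onto $\mathcal Y_v$.

Keep the smallest $v$ that yields a certified $y$. Draw a $k$-subset with inclusion probabilities $y$, by systematic sampling, and push it down to get $B$. If no $v$ succeeds, return $v=0$ and any tail of size $k$.

**The routine FILL.** Set
$$I=G\setminus B,\qquad j=\lceil k/8\rceil,\qquad \lambda=\Big(\frac{k}{64\kappa}\Big)^2,\qquad \eta=\frac{\lambda}{4k}\sqrt{V/T}.$$
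FILL runs one series. It keeps weights $w_a$ for $a\in P\setminus I$, initially $1$. Before each duel, it finds $c>0$ such that the numbers $x_a=cw_a/(1+cw_a)$ sum to $k$, and makes a working copy $y=x$.

It then selects a set $U\subseteq P\setminus I$ of $j$ items with $I\cup U$ upper, and duels any allocation $S$ with $I\cup U\subseteq S\subseteq G\cup U$. The selection and the weight update are as follows, where $X$ is the reward vector of the round in which $S$ is played.

- *Independent model.* Let $U$ consist of the $j$ items with largest $x(\downarrow b)$. Halt if one of these values is below $\lambda$. After the duel, process the items $b\in U$ in a fixed order. For each, compute $u=\eta(X_b-\theta)/y(\downarrow b)$, and divide $w_a$ and $y_a$ by $1-u$ for all $a\preceq b$.

- *Dependent model.* Start with $U=\emptyset$ and repeat the following $j$ times. Among the maximal items of $P\setminus(I\cup U)$, take $b$ with largest $y(\downarrow b)$, and halt if this value is below $\lambda$. Otherwise add $b$ to $U$, set $p_{ab}=\lambda y_a\mathbf 1\{a\preceq b\}/y(\downarrow b)$, and subtract $p_{ab}$ from each $y_a$. After the duel, divide each $w_a$ by $1-\eta g_a$, where
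$$g_a=\frac1{\lambda x_a}\sum_{b\in U}p_{ab}(X_b-\theta).$$

In both versions, FILL plays the items with the most weight below them. Each observation is then used as evidence about the lower items.

### 3.2 REGRET BOUNDS

**Theorem 1 (Upper bound).** *Let $2\le V\le T$, with $V\ge\Gamma$ in the independent model or $V\ge\Gamma^+$ in the dependent model. Algorithm 1 plays only allocations and satisfies*
$$R_T=O\big(\sqrt{VT}\,\log^{13}(nT)\big),$$
*with an absolute implied constant.*

The algorithm uses $\mathrm{poly}(n,T)$ arithmetic operations, one-dimensional root computations, and projections onto polytopes with $O(n^2)$ explicit constraints.

**Theorem 2 (Lower bound).** *Let $T\ge\Gamma$, and consider any learner that may play arbitrary $K$-subsets. There is an instance of the independent model on which $R_T\ge\sqrt{\Gamma T}/512$. There is an instance of the dependent model on which $R_T\ge\sqrt{\Gamma^+T}/1024$.*

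Write $\tilde\Theta$ for equality up to powers of $\log(nT)$. The minimax regret is therefore $\tilde\Theta(\sqrt{\Gamma T})$ in the independent model when $T\ge\Gamma$. It is $\tilde\Theta(\sqrt{\Gamma^+T})$ in the dependent model when $T\ge\Gamma^+$.

**Corollary 3.** *For these horizons, the minimax regret is as follows.*

| Order | Independent | Dependent |
|---|---|---|
| $N\ge2$ disjoint lists of length $M$, with $NM\ge2K$ | $\tilde\Theta(\sqrt{NKT})$ | $\tilde\Theta(\sqrt{(N+K)KT})$ |
| Coordinatewise order on $\{1,\dots,M\}^r$, with $r\ge2$ fixed and $M\ge K\ge2$ | $\tilde\Theta(K^{1-1/r}\sqrt T)$ | $\tilde\Theta(K\sqrt T)$ |

**Remark.** The number of boundary items does not determine the regret. Both for the two-dimensional grid and for $\sqrt K$ long lists, up to $\Theta(\sqrt K)$ items can be maximal outside an allocation. With independent rewards, their rates are $K^{1/2}\sqrt T$ and $K^{3/4}\sqrt T$ respectively.

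## 4 CONCLUSION

Up to logarithmic factors, and for the horizons above, categorized bandits are the only source of difficulty in stochastic top-$K$ learning under a known partial order. We have not optimized the exponent 13. It remains open whether an efficient algorithm can attain these rates without being given $V$, and what the corresponding characterization is for adversarial rewards.

## References

- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- J. Cheshire, P. Ménard, A. Carpentier. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020.
- S. R. Chowdhury, G. Sinha, N. Natarajan, A. Sharma. Combinatorial categorized bandits with expert rankings. *UAI*, 2023.
- R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
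- R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.
- R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- J. Fox, H. T. Pham. A multipartite analogue of Dilworth's theorem. arXiv:2401.00827, 2024.
- Q. Han, T. Wang, S. Chatterjee, R. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.
- M. Jedor, V. Perchet, J. Louëdec. Categorized bandits. *NeurIPS*, 2019.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

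## A PROOFS

### A.1 STRUCTURE OF ALLOCATIONS

**Observation A.1.**

(i) If two allocations satisfy $|S\setminus S'|=k\ge1$, then $\Gamma\ge2k$ and $\Gamma^+\ge k^2$. To see this, use the core $S\cap S'$ and the categories $S\setminus S'$ and $S'\setminus S$.

(ii) Let $J$ be upper with $i=K-|J|\ge1$. If $P\setminus J$ has $m\ge2i$ maximal items, then $\Gamma\ge mi$. To see this, use those items as singleton categories.

For the analysis, sort $P$ by decreasing mean, breaking ties consistently with $\succeq$. Given an allocation $G$, let $a_1,a_2,\dots$ be the items outside $G$, best first. Let $b_1,b_2,\dots$ be the items of $G$, worst first. For $k\le\min(K,n-K)$, define
$$\epsilon_k=\mu_{a_k}-\mu_{b_k},\qquad A^*=\{a_1,\dots,a_k\},\qquad B^*=\{b_1,\dots,b_k\}.$$
Call $k$ *improving* if $\epsilon_k>0$.

**Observation A.2.** If $k$ is improving, then $B^*$ is a tail and $(G\setminus B^*)\cup A^*$ is an allocation. Hence $k\le V/2$, and in the dependent model $k^2\le V$.

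Moreover, $\epsilon_k$ is nonincreasing in $k$ and $\Delta_G=\sum_k(\epsilon_k)_+$. Grouping this sum dyadically shows that, if $\Delta_G>0$, some power of two $k$ satisfies $k\epsilon_k\ge\Delta_G/L$.

The next lemma says that a large set of items which can be swapped out together must contain many comparable pairs. Both routines rely on it.

**Lemma A.3.** *Let $S,S'$ be allocations, let $Q\subseteq S\setminus S'$, and let $d$ be a positive integer. If at most $d|Q|$ pairs $(a,b)\in Q^2$ satisfy $a\succeq b$, then*
$$|Q|\le100L\sqrt{\Gamma d}\le\kappa\sqrt d.$$

*Proof.* Assume $z=|Q|\ge1$, and put $s=4d$. Discard the items $a$ with $|Q\cap\uparrow a|>s$ or $|Q\cap\downarrow a|>s$. The remaining set $Q'$ has at least $z/2$ items.

Let $h(a)=|Q'\cap\uparrow a|$. For some integer $u\ge0$, at least $z/(2L)$ items of $Q'$ have $2^u\le h(a)<2^{u+1}$. Form $\Sigma\subseteq Q'$ by including each item independently with probability $\rho=2^{-u-1}$. For each of those items,
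$$\Pr(|\Sigma\cap\uparrow a|=1)=h(a)\rho(1-\rho)^{h(a)-1}\ge\frac1{2e}.$$
We may therefore fix $\Sigma$ such that at least $z/(11L)$ items $a\in Q'$ have $|\Sigma\cap\uparrow a|=1$.

Define
$$F=\{a\in S:\Sigma\cap\uparrow a=\emptyset\},\qquad F_c=\{a\in S:\Sigma\cap\uparrow a=\{c\}\}\quad(c\in\Sigma).$$
These sets are disjoint, and $F$ and each $F\cup F_c$ are upper. Each $F_c$ is disjoint from $S'$, because $S'$ is upper and $c\notin S'$. Each $F_c$ contains at most $s$ items of $Q'$.

Merge the sets $F_c$ greedily into groups that each contain at least $s$ and fewer than $2s$ items of $Q'$, leaving fewer than $s$ such items over. If there are $m$ groups, then
$$z/(11L)<(2m+1)s.$$

If $m\le1$, then $z<132Ld$. Observation A.1(i) gives $z\le\Gamma/2$, so $z^2\le66L\Gamma d$, which suffices.

If $m\ge2$, then $ms\ge z/(28L)$. In the $i$-th group, choose a subset $A_i$ of size $s$ with $F\cup A_i$ upper. Put $k=\lfloor m/2\rfloor s$. Since
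$$|F|\le K-ms\le K-k\le|F\cup S'|,$$
there is an upper set $H$ of size $K-k$ between $F$ and $F\cup S'$. It is disjoint from each $A_i$, and each $H\cup A_i$ is upper. This is an embedded categorized bandit, so
$$\Gamma\ge mk\ge\frac{(ms)^2}{3s}\ge\frac{z^2}{10^4L^2d}.\qquad\square$$

### A.2 ANALYSIS OF DROP

In Sections A.2–A.4 we condition on the history before a phase with $\tau\le T$. We write $\delta=(4nT)^{-2}$.

**Lemma A.4.** *If $k$ is improving, then with probability at least $1/4$,*
$$\sum_{b\in B}(\mu_b-\mu_{b_k})_+\le\beta/\tau\qquad\text{and}\qquad|v-\mu(B^*)|\le\beta/\tau.\tag{1}$$

*Proof.* We first treat the independent model.

*The search succeeds.* Let $y^*=\mathbf 1_{B^*}$. By Observation A.2, Lemma A.3 applies to $B^*\cap Q$ for every nonempty $Q\subseteq G$. It gives $y^*(Q)\le\kappa\sqrt{d(Q)}$. In particular, $y^*$ is certified.

If $v\ge\hat\mu(B^*)$, then $y^*\in\mathcal Y_v$. A violated condition $Q$ has $(y-y^*)(Q)\ge1$, so
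$$\|y-\mathbf 1_Q/n-y^*\|^2\le\|y-y^*\|^2-1/n.$$
Projection does not increase the distance to $y^*$, and the initial squared distance is at most $n$. Thus $n^2$ corrections suffice, and the returned value satisfies $v\le\hat\mu(B^*)+1/T$.

*Certified vectors are estimated accurately.* Let $\xi=\hat\mu-\mu$. For each $g\le n$, there are at most $n^{2g}$ sets of the form
$$W=G\cap\big(\downarrow\{c_0,\dots,c_{g-1}\}\setminus\downarrow\{c_0,\dots,c_{g'-1}\}\big),\qquad0\le g'<g.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they all satisfy
$$|\xi(W)|\le2\sqrt{g|W|L/\tau}.\tag{2}$$

Assume (2). Let $F$ be a tail whose remainders satisfy $|Q_i|\le z\sqrt{d(Q_i)}$. Then $|Q_0|\le z^2$ and $|Q_{i+1}|\le|Q_i|-|Q_i|^2/z^2$. So $1/|Q_i|$ grows by at least $1/z^2$ per step, and $|Q_i|\le z^2/(i+1)$.

Partition $F$ into the blocks $Q_{g-1}\setminus Q_{2g-1}$ for $g=1,2,4,\dots$, where $Q_i=\emptyset$ once the sequence has ended. At most $L$ blocks are nonempty. Each has size at most $z^2/g$. Since $F$ is a tail, each also has the form $W$ above, with at most $2g$ generators $c_i$. Hence
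$$|\xi(F)|\le3zL^{3/2}/\sqrt\tau.$$

If $y$ is certified, this applies to $F=\{y\ge u\}$ with $z=2\kappa/u$. Using the trivial bound $|\xi(F)|\le n$ for $u<1/(nT)$, we get
$$|\xi\cdot y|\le\int_0^1|\xi(\{y\ge u\})|\,du\le\frac1T+\frac{6\kappa L^{3/2}\ln(nT)}{\sqrt\tau}\le\alpha,$$
where $\alpha=7\kappa L^{5/2}/\sqrt\tau$.

*Rounding.* Apply this bound to $y^*$ and to the returned $y$. Since $B^*$ consists of the $k$ worst items of $G$,
$$\mu(B^*)\le\mu\cdot y\le v+\alpha\le\mu(B^*)+3\alpha.\tag{3}$$
Also $\sum_ay_a(\mu_{b_k}-\mu_a)_+\le k\mu_{b_k}-\mu(B^*)$. Together with $y(G)=k$, this gives
$$\sum_ay_a(\mu_a-\mu_{b_k})_+\le\mu\cdot y-\mu(B^*)\le3\alpha.$$
Pushing down cannot increase the sum in (1). By Markov's inequality, that sum is at most $6\alpha$ with conditional probability at least $1/2$. Since $\tau\le T$, we have $6\alpha\le\beta/\tau$ for large $C_0$. This proves (1).

In the dependent model, with probability at least $1-\delta$ every $|\xi_a|$ is at most $2\sqrt{L/\tau}$. Then (3) holds with $y$ the indicator of the $k$ selected items and $\alpha=2k\sqrt{L/\tau}\le2\sqrt{VL/\tau}$. The rest of the argument is unchanged. $\square$

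### A.3 ANALYSIS OF FILL

Throughout this section we assume that
$$k\text{ is improving},\qquad0\le\theta\le\mu_{a_k},\qquad|\{b\in B:\mu_b\ge\theta\}|\le k/16.\tag{4}$$

**Lemma A.5.** *Under (4), let $x\in[0,1]^{P\setminus I}$ have total at least $7k/8$. Then at least $j$ items $b\notin I$ satisfy $x(\downarrow b)\ge\lambda$.*

*Proof.* Suppose not. Then fewer than $k/8$ items satisfy the inequality. Adding them to $I$ gives an upper set $J$ with
$$i:=K-|J|\in[7k/8,k],\qquad x(P\setminus J)\ge3k/4.$$

For $a\notin J$, put $h(a)=|\uparrow a\setminus J|$. Let $Y$ consist of $j$ items outside $J$ with smallest $h$, and let $d$ be the largest value of $h$ on $Y$. Strictly higher items have strictly smaller $h$, so $J\cup Y$ is upper. Since $2j-1\le k$, it is contained in an allocation $S$.

The upper set $I\cup\{a:\mu_a\ge\theta\}$ contains $I\cup A^*$, which has size $K$. It therefore contains an allocation $S'\supseteq I$.

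An item of $Y$ that lies in both $G$ and $S'$ belongs to $B$ and has mean at least $\theta$. By (4), there are at most $j/2$ such items. So one of $Y\setminus G$ and $Y\setminus S'$ has at least $j/4\ge k/32$ items. Lemma A.3 applied to that set gives $k/32\le\kappa\sqrt d$, that is,
$$d\ge4\lambda.\tag{5}$$

*Case $d\ge2$.* The set $Y'=\{a\notin J:h(a)<d\}$ is a proper subset of $Y$, so $|Y'|<k/8$. Each $a\notin J\cup Y'$ lies below at least $d-1\ge d/2$ items of $Y'$, namely the first $d-1$ items of $\uparrow a\setminus J$ in any listing from the top that respects the order. These items $a$ have total weight at least $5k/8$. Therefore
$$\frac{5k}8\cdot\frac d2\le\sum_{b\in Y'}x(\downarrow b)\le\frac{k\lambda}8,$$
which contradicts (5).

*Case $d=1$.* Now (5) gives $\lambda\le1/4$. If $P\setminus J$ has $m$ maximal items, then $m\lambda\ge3k/4$. In particular $m\ge3k\ge2i$. Observation A.1(ii) gives
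$$\Gamma\ge mi\ge\frac{k^2}{2\lambda}=2048\kappa^2>V,$$
a contradiction. $\square$

**Lemma A.6.** *Under (4), FILL never halts because of the threshold $\lambda$. Moreover, with probability at least $1-2\delta$, the sets $U_1,U_2,\dots$ that it selects satisfy, after every duel $t$,*
$$\sum_{s\le t}\big(\mu(U_s)-j\theta\big)\ge-\beta.$$

*Proof.* In the independent model, the first claim is Lemma A.5. In the dependent model, $k^2\le V$ implies $\lambda\le1$. So before each selection the total of $y$ is at least $k-(j-1)\ge7k/8$. Lemma A.5 then provides an unselected item with $y(\downarrow b)\ge\lambda$, and hence a maximal such item.

Suppose that a duel multiplies each weight $w_a$ by $f_a$. We claim that
$$\sum_ax_a(f_a-1)\le\eta\big(X(U)-j\theta\big)+\frac{4\eta^2j}\lambda,\tag{6}$$
$$\mathbb E[1/f_a\mid\text{past}]\le1\quad\text{for all }a\in A^*.\tag{7}$$
We use $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$. We also use that $\mu_b\ge\theta$ whenever $b\succeq a\in A^*$.

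*Independent model.* We show by induction that every step of the update has $|u|\le1/(2k)$. If the earlier steps do, then $y\ge(1-\frac1{2k})^jx\ge x/2$. Thus $y(\downarrow b)\ge\lambda/2$, and $|u|\le2\eta/\lambda\le1/(2k)$.

The step for $b$ increases the total of $y$ by at most
$$y(\downarrow b)(u+2u^2)\le\eta(X_b-\theta)+4\eta^2/\lambda.$$
At the end $y_a=x_af_a$, so summing over the steps gives (6).

The quantity $1/f_a$ is the product of the positive factors $1-u$ over the items $b\in U$ with $b\succeq a$. By independence, each factor has mean at most $1$ given the earlier steps. This gives (7).

*Dependent model.* We have $\sum_bp_{ab}\le x_a$ and $\sum_ap_{ab}=\lambda$. Hence $|g_a|\le1/\lambda$, $|\eta g_a|\le1/4$, and
$$\sum_ax_ag_a=X(U)-j\theta,\qquad\sum_ax_ag_a^2\le\frac1\lambda\sum_ax_a|g_a|\le\frac j\lambda.$$
This gives (6). Linearity of expectation gives (7).

Now define the potential
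$$\Phi(w)=\min_{c>0}\Big[\sum_{a\notin I}\ln(1+cw_a)-k\ln c\Big].$$
Its minimizer is the value of $c$ used by FILL. Keeping that value fixed shows that one duel increases $\Phi$ by at most
$$\sum_a\ln\big(1+x_a(f_a-1)\big)\le\sum_ax_a(f_a-1).$$
Initially $\Phi\le2kL$, as the choice $c=1/n$ shows. At all times, $\Phi(w)\ge\sum_{a\in A^*}\ln w_a$.

By (7), each $1/w_a$ with $a\in A^*$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ all these weights stay above $\delta/n$. In that case $\Phi\ge-3kL$ throughout. Summing (6) over the duels then gives
$$\sum_{s\le t}\big(X_s(U_s)-j\theta\big)\ge-\frac{5kL}\eta-\frac{4\eta kT}\lambda=-O(L^3\sqrt{VT}).$$

Finally, $X_s(U_s)-\mu(U_s)$ is conditionally sub-Gaussian with variance proxy at most $V$. This uses $j\le V$ in the independent model and $j^2\le V$ in the dependent model. With probability at least $1-\delta$, all its partial sums are therefore $O(\sqrt{VTL})$ in absolute value. The lemma follows for large $C_0$. $\square$

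### A.4 REGRET UPPER BOUND OF ALGORITHM 1

**Observation A.7.** The score of a duel of $S_t$ has conditional mean $\mu(S_t)-\mu(G)$. By Observation A.1(i), its absolute value is at most $V/2\le\beta$, and in either model its variance proxy is at most $V$. Every series therefore has the following two properties.

(i) $\mathbb E\sum_t(\mu(G)-\mu(S_t))\le3\beta$. This follows by optional stopping, since the final score is at least $-3\beta$.

(ii) With probability at least $1-\delta$, after every duel $t$ the total score is within $\beta$ of $\sum_{s\le t}(\mu(S_s)-\mu(G))$.

**Lemma A.8.** *If a phase with $\tau\le T$ starts with $G$ and ends with $G'$, then*
$$\mathbb E\Delta_{G'}\le(1-\gamma)\Delta_G+3\beta/\tau.$$

*Proof.* Put $\sigma=\beta/\tau$. Suppose first that the series in step 4 satisfies Observation A.7(ii). If $S$ is accepted, then $\mu(S)\ge\mu(G)-\sigma$. If $\mu(S)>\mu(G)+\sigma$, then the series is completed and $S$ is accepted. So in all cases
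$$\mu(G')\ge\max\{\mu(G),\mu(S)\}-\sigma.$$
The failure event costs at most $\delta K\le\sigma$ in expectation. Hence
$$\mathbb E\Delta_{G'}\le\Delta_G-\mathbb E\big(\mu(S)-\mu(G)\big)_++2\sigma.\tag{8}$$

If $\Delta_G\le64L\sigma$, then $\gamma\Delta_G\le\sigma$ and we are done. Otherwise, Observation A.2 gives a power of two $k$ for which $\epsilon=\epsilon_k$ satisfies
$$k\epsilon\ge\Delta_G/L>64\sigma.$$
With probability at least $1/(4L)$, this $k$ is drawn and (1) holds. Condition on this event.

Let $z=k\mu_{a_k}-v$. We have
$$k\epsilon\le k\mu_{a_k}-\mu(B^*)\le\Delta_G\le Lk\epsilon.$$
So (1) gives $1/T\le z\le2Lk\epsilon$, and clearly $z\le n$. The largest grid point not exceeding $z$ is at least $z-z/(8L)\ge z-k\epsilon/4$. The grid has $O(L^2)$ points, so $\zeta$ equals this point with probability $\Omega(L^{-2})$. In that case
$$\mu_{b_k}+3\epsilon/4\le\theta\le\mu_{a_k}.$$
By (1), at most $\sigma/(3\epsilon/4)\le k/16$ items of $B$ have mean at least $\theta$. Thus (4) holds.

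Each allocation tried by FILL is a disjoint union $S_s=I\cup U_s\cup B_s$, where $B_s\subseteq B$ has size $k-j$. By (1),
$$\mu(S_s)-\mu(G)=\mu(U_s)-\mu(B\setminus B_s)\ge\mu(U_s)-j\mu_{b_k}-\sigma.$$
With probability at least $1-3\delta\ge1/2$, both Lemma A.6 and Observation A.7(ii) hold for FILL. Then, after every duel $t$,
$$\sum_{s\le t}\big(\mu(S_s)-\mu(G)\big)\ge t\Big(\frac{3k\epsilon}{32}-\sigma\Big)-\beta\ge-\beta.$$
So the total score never falls below $-2\beta$, and all $\tau$ duels take place. The average of $\mu(S_s)-\mu(G)$ over them is at least
$$\frac{3k\epsilon}{32}-2\sigma\ge\frac{k\epsilon}{16}\ge\frac{\Delta_G}{16L}.$$

Multiplying by the probabilities above gives $\mathbb E(\mu(S)-\mu(G))_+=\Omega(L^{-4})\Delta_G$. For small $c_0$ this is at least $\gamma\Delta_G$, and (8) proves the lemma. $\square$

*Proof of Theorem 1.* Every phase that starts by round $T$ has $\tau\le T$, so there are $O(L/\gamma)$ such phases. We may assume that the last one is completed, since this only adds regret.

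Let $G_p$ be the allocation at the start of phase $p$, and put $u_p=(1+\gamma/2)^p\,\mathbb E\Delta_{G_p}$. Then $u_0\le V/2\le\beta$. Lemma A.8 gives
$$u_{p+1}\le(1+\gamma/2)\big((1-\gamma)u_p+3\beta\big)\le(1-\gamma/2)u_p+6\beta.$$
Hence $u_p\le12\beta/\gamma$ for all these phases.

By Observation A.7(i), the regret of phase $p$ is at most $5\tau\,\mathbb E\Delta_{G_p}+6\beta\le10u_p+6\beta$. Summing over the phases,
$$R_T=O(\beta L/\gamma^2)=O(L^{13}\sqrt{VT}).\qquad\square$$

### A.5 REGRET LOWER BOUND

Fix any embedded categorized bandit, with parameters $m,q,s$ and $k=qs$. We prove a lower bound of $\sqrt{mkT}/512$ in the independent model and $k\sqrt T/32$ in the dependent model. Theorem 2 follows, because the dependent model contains the independent one and $\sqrt{(m+k)k}\le\sqrt{mk}+k$. The change of measure follows Auer et al. [2002].

**Independent rewards.** Form $q$ disjoint groups of $g=\lfloor m/q\rfloor\ge2$ categories each. Choose one category uniformly and independently from each group, and let $S^*$ be the union of these categories and the core. Use Bernoulli rewards with
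$$\mu=\tfrac12+\epsilon\mathbf 1_{S^*},\qquad\epsilon=\tfrac18\sqrt{g/(2sT)}\le\tfrac14.$$
These means obey the order, since $S^*$ is upper. Every $K$-set $S$ has $\Delta_S=\frac\epsilon2|S\triangle S^*|$.

Fix one group, and condition on the choices in the other groups. Let $D$ count the pairs $(t,a)$ with $a$ in this group and $a\in S_t\triangle S^*$.

List the observations from this group chronologically, using a fixed order within each round. Let $N_i\le sT$ count those among the first $\lfloor3sT/2\rfloor$ that come from category $i$. If $i$ is the chosen category, then
$$D\ge(sT-N_i)/2.$$
Indeed, if the list has at most $3sT/2$ entries, then category $i$ accounts for $sT-N_i$ omissions. If it is longer, then more than $sT/2$ entries come from other categories.

Let $\mathbb E_i$ refer to the instance in which category $i$ is chosen. Let $\mathbb E_0$ refer to the instance in which the whole group has mean $1/2$. Stop the history at the group's $\lfloor3sT/2\rfloor$-th observation, or after round $T$ if that comes first. On this stopped history, the divergence from instance $0$ to instance $i$ is
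$$\mathbb E_0[N_i]\,\mathrm{kl}(\tfrac12,\tfrac12+\epsilon)\le\tfrac83\epsilon^2\,\mathbb E_0[N_i].$$
Since $\sum_iN_i\le3sT/2$, Pinsker's and Jensen's inequalities give
$$\frac1g\sum_i\mathbb E_iN_i\le\frac{3sT}{2g}+sT\epsilon\sqrt{2sT/g}\le\frac78sT.$$
Thus $\mathbb ED\ge sT/16$. Summing over the groups and using $g\ge m/(2q)$, the average regret is at least $\epsilon qsT/32\ge\sqrt{mkT}/512$.

**Dependent rewards.** Let $W$ and $W'$ be disjoint unions of $q$ categories each. Give constant reward $1$ to the core, $1/2$ to $W'$, and $0$ to all items outside the core and $W\cup W'$. In each round, all items of $W$ share one Bernoulli reward with mean $\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt T)$. Both instances obey the order.

With the plus sign, $\Delta_S\ge\epsilon|W\setminus S|$. With the minus sign, $\Delta_S\ge\epsilon|W\cap S|$. The divergence between the two histories is at most $16\epsilon^2T=1/4$, so their total variation distance is at most $1/2$. The two regrets therefore sum to at least $\epsilon kT/2$, and one of them is at least $k\sqrt T/32$. $\square$

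### A.6 RATES FOR LISTS AND GRIDS

**Lists.** Different categories cannot meet the same list, so $m\le N$. Also $k\le K$.

Conversely, take $m=N$, $s=\max\{1,\lfloor K/N\rfloor\}$ and $q=\min\{K,\lfloor N/2\rfloor\}$, so that $K/6\le qs\le K$. Since $NM\ge2K$, a core of size $K-qs$ fits within the first $M-s$ positions of the lists. The next $s$ items of each list form a category. Hence $\Gamma=\Theta(NK)$ and $\Gamma^+=\Theta((N+K)K)$.

**Grids.** Let $(1,\dots,1)$ be the best item. Every item of a category lies in an allocation, so the product of its coordinates is at most $K$. Such items are covered by $O_r(\log^r(2K))$ disjoint dyadic boxes, each of volume at most $K$.

Fix one box $R$, and let $\pi_\ell$ delete the $\ell$-th coordinate. Points on an axis-parallel line are comparable, so different categories have disjoint images under $\pi_\ell$. The Loomis–Whitney inequality $|A|^{r-1}\le\prod_\ell|\pi_\ell A|$ and Hölder's inequality give
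$$\sum_i|A_i\cap R|^{1-1/r}\le\prod_{\ell=1}^r|\pi_\ell R|^{1/r}=|R|^{1-1/r}.$$
Summing over the boxes and using subadditivity yields $ms^{1-1/r}=\tilde O(K^{1-1/r})$. Since $r\ge2$,
$$mk\le m^2s\le(ms^{1-1/r})^2=\tilde O(K^{2-2/r}).$$

For the converse, let $K$ be large in terms of $r$. Choose an integer $h=\Theta_r(K^{1/r})$ such that at most $K/2$ points have coordinate sum at most $h$. There are $m=\Theta_r(K^{1-1/r})$ points with sum exactly $h$ that lie off the first axis. Use them as singleton categories, with $k=\lfloor m/2\rfloor$. For the core, take all points of smaller sum and extend along the first axis to size $K-k$. For bounded $K\ge2$, the bound $\Gamma\ge2$ suffices. Hence $\Gamma=\tilde\Theta(K^{2-2/r})$.

Finally, the allocations along two different axes differ in $K-1$ items. So $(K-1)^2\le\Gamma^+\le\Gamma+K^2$. Corollary 3 now follows from Theorems 1 and 2. $\square$
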